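# SECOND ORDER CONVERGENCE FOR UNCONSTRAINED MINIMIZATION WITH LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's second order convergence theorem requires a continuous Hessian, and the usual bounds on the work of second order methods require a Lipschitz one. Here the gradient alone is assumed to be locally Lipschitz. A randomized form of the second order Armijo rule is given. With probability one, its accumulation points are stationary and have a positive semidefinite matrix in their generalized Hessian. If the gradient is globally Lipschitz and the function is bounded below, an approximate point of this kind is found with a number of Hessian evaluations which depends on the dimension $n$ only through a factor $\log n$. A version using only function values and gradients needs a number polylogarithmic in $n$. For certain fixed tolerances, every deterministic method needs exponentially many evaluations in the worst case.

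## 1. Introduction

Theorem 4 of [McCormick, 1980], which goes back to [McCormick, 1977], concerns the second order Armijo rule for a function $f\in C^2$. It states that, under regularity conditions on the directions, accumulation points are stationary and have a positive semidefinite Hessian. Later convergence theory, from [Moré and Sorensen, 1979] to [Zeng et al., 2026], keeps the assumption $f\in C^2$. The bounds of [Nesterov and Polyak, 2006], [Jin et al., 2017] and [Royer and Wright, 2018] depend on a Lipschitz constant of the Hessian. Many functions, for instance quadratic penalty functions for inequality constraints, have a Lipschitz gradient and a discontinuous Hessian.

In this paper the continuity of the Hessian is dropped. The main result, Theorem 2, gives second order convergence with probability one for a modified rule when the gradient is locally Lipschitz. Under global assumptions it also bounds the work. Theorem 3 adds a stopping rule and a version without Hessians. Theorem 4 shows that no deterministic choice of directions has comparable bounds. Throughout, work means evaluations of $f$ and its derivatives in exact arithmetic; linear algebra is not counted.

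Generalized Hessians were brought into optimization by [Hiriart-Urruty et al., 1984]. Line searches for functions with Lipschitz gradients appear in [Facchinei and Lucidi, 1998], where a suitable substitute for the Hessian must be supplied. The first order counterpart of the present theory is due to [Goldstein, 1977], [Burke et al., 2005] and [Zhang et al., 2020]. Its connection with online learning is due to [Cutkosky et al., 2023].

The closest approach to the second order question is to average $f$ over a ball of radius $\delta$. If $\nabla f$ has Lipschitz constant $L$, the Hessian of the average has Lipschitz constant of order $L\sqrt n/\delta$, and the resulting bounds are polynomial in $n$. A recent preprint along these lines is [Guan and So, 2026]; it is cited from memory, and nothing below depends on it. The polynomial dependence is avoided here by averaging with a normal distribution whose covariance is learned from sampled Hessians.

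## 2. Step-size Procedures

The problem is to minimize $f$ over an open set $H\subseteq\mathbb R^n$ on which $\nabla f$ is locally Lipschitz. The Hessian then exists almost everywhere and is symmetric. Write $B(x,\delta)$ for an open ball, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,A\rangle=\operatorname{tr}XA$. Constants in $O(\cdot)$ are absolute.

Suppose the closure of $B(x,\delta)$ lies in $H$. Let $\partial^2_\delta f(x)$ be the closed convex hull of the Hessians at those points of $B(x,\delta)$ where they exist, and put

$$\mu_\delta(x)=\max\{\lambda_{\min}(A): A\in\partial^2_\delta f(x)\}.$$

The *generalized Hessian* is $\partial^2f(x)=\bigcap_{\delta>0}\partial^2_\delta f(x)$. By compactness, it contains no positive semidefinite matrix exactly when $\mu_\delta(x)<0$ for some $\delta$.

A point $x$ is a *second order point* if $\nabla f(x)=0$ and $\partial^2f(x)$ contains a positive semidefinite matrix. For $f\in C^2$ this is the usual definition.

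McCormick's second order Armijo rule, SSP V, tries $t=2^{-i}$ for $i=0,1,\ldots$ on the curve $x_k+ts_k+\sqrt t\,d_k$. It stops when the change in $f$ is at most

$$\alpha t\left[s_k^T\nabla f(x_k)+\tfrac12d_k^T\nabla^2f(x_k)d_k\right].$$

Without continuity, the Hessian at $x_k$ need not describe $f$ at the trial points. The direction $d_k$ will therefore be replaced by directions generated for the scale being tried.

DIRECTION PROCEDURE:

The data are a point $x$, a scale $\sigma>0$, and numbers $0<\varepsilon\le L$. Put $\theta=\varepsilon/L$. Let $R$ be the least integer $R\ge3$ with $Re^{-(R-2)^2/8}\le\theta/100$, so that $R^2=O(\log(2/\theta))$. Put

$$\delta=R\sigma,\qquad \eta=\frac{\theta}{8L},\qquad T=\lceil4096\,\theta^{-2}\log(en)\rceil,\qquad \chi(r)=\min\{1,\max\{0,R-r\}\}.$$

Set $S_1=0$. For $j=1,\ldots,T$, draw independently a standard normal vector $\xi_j$ and a number $u_j$ uniform on $[0,1]$, and set

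$$X_j=\frac{\exp(-\eta S_j)}{\operatorname{tr}\exp(-\eta S_j)},\qquad d_j=X_j^{1/2}\xi_j,\qquad y_j=x+\sigma\sqrt{u_j}\,d_j,$$

$$\chi_j=\chi(\|d_j\|),\qquad A_j=\chi_j\nabla^2f(y_j),\qquad S_{j+1}=S_j+A_j .$$

If $\chi_j=0$, or if the Hessian is undefined at $y_j$, take $A_j=0$.

The formula for $X_j$ is the matrix multiplicative weights rule of [Tsuda et al., 2005] and [Arora and Kale, 2007].

SAMPLED SECOND ORDER ARMIJO (SSP VI):

Fix $0<\alpha<1$. Put $L_i=i+1$, or $L_i=L$ if a global Lipschitz constant $L\ge1$ of $\nabla f$ is known. Let $s_k$ be a nonascent direction at $x_k$. For $i=0,1,\ldots$, put $t=2^{-i}$ and run the direction procedure at $x_k+ts_k$ with $\sigma=\varepsilon=\sqrt t$ and constant $L_i$. Stop at the first $i$ for which some $d\in\{0,\pm d_1,\ldots,\pm d_T\}$ gives a point $y=x_k+ts_k+\sqrt t\,d\in H$ with

$$f(y)-f(x_k)\le\alpha t\left[s_k^T\nabla f(x_k)-\tfrac14\sqrt t\right]. \tag{1}$$

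Set $x_{k+1}=y$.

## 3. Directions of Negative Curvature

For use in Section 5, the vectors $d_j$ are allowed to be only approximately normal. Let $X$ be positive definite with trace one, and let $0<c\le1$. A random vector $d$ is *admissible for $X$ with scale $c$* if its distribution is symmetric and $d=D(\xi)$, where $\xi$ is standard normal, $D$ is a random Lipschitz map independent of $\xi$, and

$$\mathbb E\|d-cX^{1/2}\xi\|^2\le c^2\gamma^2,\qquad \mathbb E\|D'(\xi)-cX^{1/2}\|_F^2\le c^2\gamma^2,\qquad \gamma\le\frac{c\,\theta}{200R}. \tag{2}$$

The *exact draw* $d=X^{1/2}\xi$ is admissible with $c=1$.

In this section $\nabla f$ has Lipschitz constant $L$ on the closure of $B(x,\delta)$, which lies in $H$. When draws other than the exact one are used, it is assumed in addition that $f\in C^2$.

*Lemma 1:* Let $d$ be admissible for $X$ with scale $c$, and let $u$ be an independent uniform number in $[0,1]$. Write $\chi=\chi(\|d\|)$ and

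$$A=\chi\nabla^2f(x+\sigma\sqrt u\,d),\qquad a=\chi\,\frac{f(x+\sigma d)+f(x-\sigma d)-2f(x)}{c^2\sigma^2},$$

both being zero when $\chi=0$. Then

$$|\mathbb Ea-\mathbb E\langle X,A\rangle|\le\varepsilon/16,\qquad \mathbb E\chi\ge15/16,\qquad \mathbb Ea^2\le4L^2 .$$

*Proof:* Put $d^0=cX^{1/2}\xi$. The number $\|X^{1/2}\xi\|^2$ is a convex combination of squares of standard normal variables. Hence its second moment is at most $3$, and $\mathbb E\exp(\|X^{1/2}\xi\|^2/4)\le\sqrt2$. Therefore

$$\pi:=\mathbb P(\|d\|>R-1)\le\sqrt2\,e^{-(R-2)^2/4}+\gamma^2,\qquad R\sqrt\pi\le\theta/50 .$$

This gives the second assertion.

If $\|d\|\le R$, then $\|d\|^2\le\|d^0\|^2+2R\|d-d^0\|$. Since $|a|\le\chi L\|d\|^2/c^2$, the root mean square of $a$ is at most $L(\sqrt3+2R\gamma/c)\le2L$. This gives the third assertion.

For the first, put $q(v)=f(x+v)-f(x)-\nabla f(x)^Tv$ and $F(r)=\mathbb E[\chi\,q(rd)]$ for $0\le r\le\sigma$. Then $\|\nabla q(v)\|\le L\|v\|$, and by symmetry $\mathbb Ea=2F(\sigma)/(c^2\sigma^2)$. The map $V(\xi)=\chi\nabla q(rd)$ is bounded and Lipschitz, and $F'(r)=\mathbb E[d^TV]$. By (2), both $\|d\|$ and $\|D'\|_F$ have root mean square at most $2c$. Thus

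$$|F'(r)-\mathbb E[(d^0)^TV]|\le2Lrc^2\gamma .$$

Condition on $D$ and integrate by parts in $\xi$, as in [Stein, 1981]. This yields

$$\mathbb E[(d^0)^TV]=rc\,\mathbb E\big[\chi\operatorname{tr}\big(X^{1/2}\nabla^2f(x+rd)D'\big)\big]+c\,\mathbb E\big[(\nabla_\xi\chi)^TX^{1/2}\nabla q(rd)\big].$$

The chain rule used here holds almost everywhere, because either $f\in C^2$ or $D$ is linear and invertible.

In the first term, replacing $D'$ by $cX^{1/2}$ causes an error of at most $Lrc^2\gamma$, since $\|X^{1/2}\|_F=1$. In the second term, $\nabla_\xi\chi$ vanishes almost everywhere outside $\{R-1<\|d\|<R\}$ and has norm at most $\|D'\|_F$. That term is therefore at most $2Lrc^2R\sqrt\pi$ in absolute value. Altogether,

$$\left|\frac{F'(r)}{rc^2}-\mathbb E\big[\chi\langle X,\nabla^2f(x+rd)\rangle\big]\right|\le L(3\gamma+2R\sqrt\pi)\le\frac{\varepsilon}{16}.$$

Multiply by $2r/\sigma^2$, which is the density of $\sigma\sqrt u$, and integrate over $[0,\sigma]$. Q.E.D.

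*Theorem 1:* Suppose $\mu_\delta(x)\le-\varepsilon$. Run the direction procedure, allowing $d_j$ to be any vector which, conditionally on the past, is admissible for $X_j$ with a scale $c_j$ fixed before it is drawn. Then with probability at least $3/4$ there is an index $j$ with $\|d_j\|<R$ and

$$\min_\pm f(x\pm\sigma d_j)\le f(x)-c_j^2\sigma^2\varepsilon/4 .$$

*Proof:* The first step is the standard estimate for multiplicative weights. Put $Z_j=\operatorname{tr}\exp(-\eta S_j)$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Since $\eta\|A_j\|\le1$, we also have $e^{-\eta A_j}\preceq(1+\eta^2L^2)I-\eta A_j$. Hence

$$Z_{j+1}\le Z_j\exp\big(-\eta\langle X_j,A_j\rangle+\eta^2L^2\big).$$

Now $Z_1=n$ and $Z_{T+1}\ge\exp(-\eta\lambda_{\min}(S_{T+1}))$. Also, $S_{T+1}$ is almost surely $\sum_j\chi_j$ times a member of $\partial^2_\delta f(x)$. It follows that

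$$\sum_j\langle X_j,A_j\rangle\le\lambda_{\min}(S_{T+1})+\eta L^2T+\frac{\log n}{\eta}\le-\varepsilon\sum_j\chi_j+\frac{T\varepsilon}{4}. \tag{3}$$

Let $a_j$ be the quantity $a$ of Lemma 1 in round $j$, and put $M_j=a_j-\langle X_j,A_j\rangle-\varepsilon\chi_j$. Conditionally on the past, $M_j$ has mean at most $-7\varepsilon/8$ and second moment at most $16L^2$. Chebyshev's inequality for a sum of martingale differences gives

$$\mathbb P\Big(\sum_jM_j>-\tfrac34T\varepsilon\Big)\le\frac{1024L^2}{T\varepsilon^2}\le\frac14 .$$

Outside this event, (3) gives $\sum_ja_j\le-T\varepsilon/2$. Thus $a_j\le-\varepsilon/2$ for some $j$. For this index $0<\chi_j\le1$, and the conclusion follows from the definition of $a_j$. Q.E.D.

*Comment:* Taking $\sigma$ and $\varepsilon$ small shows that every local minimizer is a second order point. The conclusion sought in the next section is thus a necessary condition for a minimum.

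## 4. Second Order Convergence

Write $g_k=\nabla f(x_k)$. The directions $s_k$ are required to satisfy

$$\|s_k\|\le M,\qquad s_k^Tg_k\le-\Phi(\|g_k\|), \tag{4}$$

where $\Phi$ is nondecreasing, $\Phi(0)=0$, and $\Phi(r)>0$ for $r>0$. McCormick's length and angle conditions, imposed uniformly, give the second inequality with $\Phi(r)$ a multiple of $r^2$.

*Theorem 2* (Second Order Convergence of SSP VI): Assume that $\nabla f$ is locally Lipschitz in $H$.

(a) Suppose an algorithm with $f(x_{k+1})\le f(x_k)$ uses SSP VI, with directions satisfying (4), at the iterations $k\in K_1$. Membership in $K_1$ and the direction $s_k$ may depend on the past. Then, with probability one, every accumulation point in $H$ of $\{x_k:k\in K_1\}$ is a second order point. Also with probability one, if the search at some $x_k$ never stops, then $x_k$ is a second order point.

(b) Suppose that $H=\mathbb R^n$, that $\nabla f$ has Lipschitz constant $L\ge1$, and that $f(x_0)-\inf f\le\Delta$. Use SSP VI at every iteration, with $L_i=L$ and $s_k=-g_k/\|g_k\|$ (zero if $g_k=0$). Let $0<\varepsilon\le(1-\alpha)/(2L)$. There is a radius $r=O(\varepsilon\sqrt{\log(2L/\varepsilon)})$ such that the expected number of evaluations of $f$, $\nabla f$ and $\nabla^2f$ made before reaching an iterate with

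$$\|g_k\|<\frac{\varepsilon}{4(1-\alpha)},\qquad \mu_r(x_k)>-\varepsilon \tag{5}$$

is

$$O\!\left(\frac{\Delta L^2\log(en)}{\alpha\,\varepsilon^5}\right).$$

*Proof:* Consider one trial, with $t=2^{-i}$ and $z=x_k+ts_k$. Let $R_i$, $T_i$ and $\delta_i=R_i\sqrt t$ be the parameters of its direction procedure. Suppose that $\nabla f$ has a Lipschitz constant $L'\le L_i$ on a closed convex subset of $H$ containing $x_k$ and $B(z,\delta_i)$. Suppose also that $L'M^2\sqrt t\le(1-\alpha)/2$. Then

$$f(z)-f(x_k)\le t\,s_k^Tg_k+\tfrac14(1-\alpha)t^{3/2}. \tag{6}$$

The trial succeeds with conditional probability at least $3/4$ in each of two cases.

Case (i). $(1-\alpha)|s_k^Tg_k|\ge\sqrt t/4$. Then (6) implies (1) for $d=0$.

Case (ii). $\mu_{\delta_i}(z)\le-\sqrt t$. By Theorem 1, with probability at least $3/4$ one of the trial points has $f(y)\le f(z)-t^{3/2}/4$. Together with (6) and $s_k^Tg_k\le0$, this gives (1).

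Observe also that a search which stops at or before index $i$ lowers $f$ by at least $\alpha2^{-3i/2}/4$.

To prove (a), let $\bar x\in H$ not be a second order point. Either $\nabla f(\bar x)\ne0$, or $\mu_\delta(\bar x)<0$ for some $\delta$. Since $\delta_i\to0$ and (4) holds, there are an open ball $U$ about $\bar x$ and an index $i_0$ with the following property. Whenever $x_k\in U$ and $i\ge i_0$, the suppositions leading to (6) hold and one of the two cases applies. Consequently a search begun in $U$ stops with probability one. With conditional probability at least $3/4$, it lowers $f$ by at least $\alpha2^{-3i_0/2}/4$.

Suppose $x_k\in U$ for infinitely many $k\in K_1$. By Lévy's conditional Borel–Cantelli lemma, this decrease almost surely occurs infinitely often. Then $f(x_k)\to-\infty$, and there is no accumulation point in $H$. Hence, with probability one, $U$ contains no accumulation point of $\{x_k:k\in K_1\}$. Countably many such balls cover all points which are not second order points. This proves (a).

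To prove (b), let $i$ be the least index with $2^{-i/2}\le\varepsilon$, and put $r=\sup_{l\ge i}(\delta_l+2^{-l})$. The bound on $R$ shows that $r$ has the stated order. If $x_k$ violates (5), then every trial $l\ge i$ falls under Case (i) or Case (ii), with $M=1$ and $L'=L$.

Since $T_l=O(2^lL^2\log(en))$, the conditional expectation of the number of evaluations in such an iteration is of order at most

$$\sum_{l\le i}T_l+\sum_{l>i}4^{-(l-i)}T_l=O\big(L^2\varepsilon^{-2}\log(en)\big).$$

The conditional expectation of the decrease in $f$ is at least $\frac3{16}\alpha2^{-3i/2}$. The expected number of iterations before (5) holds is therefore $O(\Delta/(\alpha\varepsilon^3))$. Multiplying the two bounds proves (b). Q.E.D.

*Comment:* For $f\in C^2$, part (a) gives stationarity and a positive semidefinite Hessian, as McCormick's theorem does, but with probability one. Cruder random searches could give a qualitative statement of this kind. The point of SSP VI is that its probability of success does not depend on $n$, while the work of a trial grows only as $\log n$.

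## 5. Applications

The first application separates the tolerances and supplies a stopping rule. It also removes the need for second derivatives. McCormick raised the possibility of doing this by finite differences. Some care is needed here, since a difference quotient of $\nabla f$ need not be nearly linear in the direction, however short the step.

*Theorem 3:* Let $\nabla f$ have Lipschitz constant $L$ on $\mathbb R^n$, and let $f(x_0)-\inf f\le\Delta$. Let $\varepsilon_g>0$, $\delta>0$, $0<\varepsilon\le L$ and $0<p<1$. Put

$$N=1+\frac{\Delta\log(2L/\varepsilon)}{\delta^2\varepsilon},\qquad \ell=\log(2N/p).$$

There is a randomized descent method which, with probability at least $1-p$, stops at a point $x$ with $\|\nabla f(x)\|\le\varepsilon_g$ and $\mu_\delta(x)>-\varepsilon$. It takes at most $2L\Delta/\varepsilon_g^2$ gradient steps. In addition it uses either

(a) $O\big(N\ell\,(L/\varepsilon)^2\log(en)\big)$ evaluations of $f$, $\nabla f$ and $\nabla^2f$, or

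(b) $O\big(N\ell\,(L/\varepsilon)^6\log(2L/\varepsilon)\log^3(en)\log T\big)$ evaluations of $f$ and $\nabla f$ alone, where $T=O((L/\varepsilon)^2\log(en))$.

The proof of (b) uses a lemma on random matrix products. More general inequalities of this type are given in [Huang et al., 2022].

*Lemma 2:* Let $G_1,\ldots,G_m$ be independent, identically distributed symmetric matrices with $\|G_i\|\le L$ and mean $\bar G$. Let $h>0$, put $\beta=mhL$, and suppose $m\ge\max\{2\beta,4\beta^2\}$. Put

$$W=(I-hG_m)\cdots(I-hG_1),\qquad K=\exp(-mh\bar G).$$

Then $\mathbb E\|W-K\|_F^2\le(9\beta^2/m)\|K\|_F^2$.

*Proof:* Put $P=I-h\bar G$. Let $W_i$ be the product of the $i$ rightmost factors of $W$, and put $\Sigma_i=\mathbb EW_iW_i^T$, with $\Sigma_0=I$. Then

$$\Sigma_{i+1}\preceq P\Sigma_iP+h^2\,\mathbb E[G_1\Sigma_iG_1].$$

Write $|\cdot|_s$ for the Schatten $s$-norm. Since $hL\le1/2$, we have $|P|_{2m}^2\ge n^{1/m}/4$. Hölder's inequality for these norms gives, for $0\le i<m$,

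$$|\Sigma_{i+1}|_{m/(i+1)}\le\big(|P|_{2m}^2+h^2L^2n^{1/m}\big)|\Sigma_i|_{m/i}\le(1+4h^2L^2)\,|P|_{2m}^2\,|\Sigma_i|_{m/i}.$$

Thus $\operatorname{tr}\Sigma_m\le e^{4\beta^2/m}\|P^m\|_F^2$. As $\mathbb EW=P^m$, it follows that

$$\mathbb E\|W-P^m\|_F^2\le(8\beta^2/m)\|P^m\|_F^2 .$$

For $|b|\le1/2$ we have $e^{-b-b^2}\le1-b\le e^{-b}$. Applied to the eigenvalues of $h\bar G$, this gives $\|P^m\|_F\le\|K\|_F$ and $\|P^m-K\|_F\le(\beta^2/m)\|K\|_F$. Adding the variance and the squared bias proves the lemma. Q.E.D.

*Proof of Theorem 3:* Suppose a test is available with the following property. Whenever $\mu_\delta(x)\le-\varepsilon$, it finds with probability at least $1/2$ a point which lowers $f$ by a fixed absolute multiple of $\delta^2\varepsilon/R^2$.

While $\|\nabla f(x)\|>\varepsilon_g$, replace $x$ by $x-\nabla f(x)/L$. This lowers $f$ by at least $\varepsilon_g^2/(2L)$. On the $\nu$th occasion when $\|\nabla f(x)\|\le\varepsilon_g$, run the test up to $\lceil\log_2(2\nu^2/p)\rceil$ times. Move to the new point if a run gives the required decrease, and stop otherwise. There are $O(N)$ such occasions. The probability of stopping wrongly is at most $\sum_\nu p/(2\nu^2)<p$.

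For (a), Theorem 1 with $\sigma=\delta/R$ supplies the test. For (b), the test is constructed in three steps.

*Smoothing.* Put

$$c_0=10^{-5/2},\qquad \sigma=\frac{\delta}{2R},\qquad \rho=c_0\sigma\sqrt{\theta/8},\qquad \gamma=\frac{c_0\theta}{200R}.$$

Let $\varphi(y)$ be the average of $f$ over $B(y,\rho)$. Then $\varphi\in C^2$, its gradient has Lipschitz constant $L$, and $|\varphi-f|\le L\rho^2/2$. Its Hessians on $B(x,\delta/2)$ belong to $\partial^2_\delta f(x)$.

Theorem 1 will be applied to $\varphi$, with radius $\delta/2$ and scales $c_j\ge c_0$. The decrease it gives in $\varphi$ implies a decrease of at least $c_0^2\sigma^2\varepsilon/8$ in $f$, which is checked by evaluating $f(x\pm\sigma d_j)$. The matrices $A_j=\chi_j\nabla^2\varphi(y_j)$ are never formed. Only $y_j$ and $\chi_j$ are stored.

*Approximating the exponential.* Fix a round $j$ and condition on the past. Put

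$$K=\exp(-\eta S_j/2),\qquad Z=\|K\|_F^2,\qquad \beta=\frac{\eta TL}{2},\qquad m=\Big\lceil\frac{18\beta^2}{\gamma^2}\Big\rceil,\qquad h=\frac{\beta}{mL},$$

$$\omega=\frac{\gamma^2e^{-4\beta}}{24\sqrt n},\qquad \kappa=\frac{\omega\rho e^{-\beta}}{mn}.$$

Start with $w_0=\xi$ and, for $0\le i<m$, proceed as follows. Draw $l$ uniformly from $\{1,\ldots,T\}$. If $l\ge j$, put $w_{i+1}=w_i$. Otherwise draw $z_i$ uniformly from $B(y_l,\rho)$ and put

$$w_{i+1}=w_i-h\chi_l\,\frac{\nabla f(z_i+\kappa w_i)-\nabla f(z_i)}{\kappa}.$$

This is a finite difference form of the iteration of [Oja, 1982]. Write $w(\xi)=w_m$. The map $w$ is Lipschitz, $w(0)=0$, and $\|w_i\|\le e^\beta\|\xi\|$.

For fixed $\xi$, the Jacobian $w'(\xi)$ almost surely exists. It is the product of the factors $I-h\chi_l\nabla^2f(z_i+\kappa w_i)$, with a factor $I$ when $l\ge j$. Translating the uniform distribution on a ball of radius $\rho$ by $v$ changes it by at most $n\|v\|/\rho$ in total variation. The factors can therefore be coupled, one at a time, with independent factors in which the translations $\kappa w_i$ are absent.

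It follows that, except with probability at most $\omega\|\xi\|$, the Jacobian equals a product $W$ as in Lemma 2, with $\bar G=S_j/T$. The distribution of $W$ does not depend on $\xi$. All of $w'$, $W$ and $K$ have operator norm at most $e^\beta$.

Now use $w(\xi)=\int_0^1w'(r\xi)\xi\,dr$ and Jensen's inequality, and average over $\xi$. Since $\mathbb E\|\xi\|\le\sqrt n$ and $\mathbb E\|\xi\|^3\le3n^{3/2}$, we obtain

$$\max\big\{\mathbb E\|w(\xi)-K\xi\|^2,\ \mathbb E\|w'(\xi)-K\|_F^2\big\}\le\mathbb E\|W-K\|_F^2+12n^{3/2}e^{2\beta}\omega\le\gamma^2Z. \tag{7}$$

The last inequality follows from Lemma 2 and $Z\ge ne^{-2\beta}$.

*Normalizing.* Put $Y=\|K\xi\|^2/Z$, a convex combination of squares of independent standard normal variables. Then $\mathbb P(Y>20)\le1/20$, and

$$\mathbb P(Y<10^{-3})\le e\,\mathbb Ee^{-1000Y}\le e/\sqrt{2001}<0.07 .$$

By (7), $\mathbb P(\|w-K\xi\|^2>Z/4000)<0.01$. Hence $Z/4000\le\|w\|^2\le25Z$ with probability more than $3/4$.

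Let $\hat Z$ be $4000$ times the median of $O(\log T)$ independent copies of $\|w\|^2$. By Hoeffding's inequality, $Z\le\hat Z\le10^5Z$ except with probability at most $1/(4T)$.

With a fresh copy of $w$ and a fair random sign $\zeta$, put $d_j=\zeta\,w(\zeta\xi)/\sqrt{\hat Z}$. Since $X_j=K^2/Z$, (7) shows that $d_j$ is admissible with scale $c_j=\sqrt{Z/\hat Z}\in[c_0,1]$ whenever $\hat Z$ is in the stated range.

For the analysis only, replace $\hat Z$ by $Z$ whenever it is out of range. Theorem 1 applies to the altered process, which agrees with the actual one with probability at least $3/4$. The test therefore succeeds with probability at least $1/2$. It uses $O(Tm\log T)$ evaluations, and $m=O(\theta^{-4}R^2\log^2(en))$. This proves (b). Q.E.D.

*Comment:* The difference step $\kappa$ does not depend on $f$, but it is small: $\log(\delta/\kappa)=O(\theta^{-1}\log(en))$. No optimality is claimed for the powers of $\varepsilon$ in Theorem 3.

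The last result shows that randomness is essential for bounds of this kind. Its proof answers every query in the same way and constructs the function afterward. This device was used for first order stationarity by [Jordan et al., 2023].

The following extension theorem of [Azagra et al., 2018] is needed. Suppose values $C(y)$ and vectors $G(y)$ are prescribed on an arbitrary subset of $\mathbb R^n$, and satisfy

$$C(y)-C(y')-G(y')^T(y-y')\ge\frac{\|G(y)-G(y')\|^2}{2\Lambda} \tag{8}$$

for all $y,y'$ in that set. Then they are the values and gradients of a convex function on $\mathbb R^n$ whose gradient has Lipschitz constant $\Lambda$.

*Theorem 4:* Consider a deterministic method which evaluates $f$ and all its derivatives at no more than $e^{n/16}-1$ adaptively chosen points and then returns a point $x$. There is an $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f\|\le136$ and $\sup f-\inf f\le1224$ for which the returned point has $\mu_1(x)\le-1$.

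*Proof:* Answer a query at $x_i$ with the value and derivatives at $x_i$ of $-\|y-x_i\|^2/2$. Let $S$ be the set consisting of the queried points and the returned point.

For a uniformly distributed unit vector $e$ and fixed $v\ne0$, the standard bound for spherical caps gives $\mathbb P(|e^Tv|>\|v\|/2)\le2e^{-n/8}$. There are fewer than $e^{n/8}/2$ pairs in $S$. Hence there is a unit vector $u$ with $|u^Tv|\le\|v\|/2$ for every difference $v$ of points of $S$.

Put $Q(y)=\|y\|^2/2-(u^Ty)^2$. On a ball of small radius $r$ about each $x_i\in S$, prescribe the values and gradients of $Q(y)+\|y-x_i\|^2/2$. Condition (8) holds with $\Lambda=3$, as two cases show.

Case (i). The two points lie in the same ball. There the Hessian is $2(I-uu^T)$, which lies between $0$ and $3I$, so (8) holds.

Case (ii). The points lie in different balls. At two centers with difference $v$, the left side of (8) is $Q(v)\ge\|v\|^2/4$ and the right side is $\|v\|^2/6$. The strict inequality persists when $r$ is small.

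Let $C$ be the convex extension, and put $F=Q-C$. Then $\nabla F$ has Lipschitz constant $4$, and $F(y)=-\|y-x_i\|^2/2$ on $B(x_i,r)$. Moreover $u^T\nabla^2F\,u\le-1$ almost everywhere.

It remains to make the function bounded and smooth. Prescribe the values and gradients of $F$ where $\operatorname{dist}(y,S)\le2$, and zero values and gradients where $\operatorname{dist}(y,S)\ge3$. On the first set, $|F|\le8$ and $\|\nabla F\|\le8$. So for any two prescribed points with difference $v$, the first order Taylor remainder is at most $16\|v\|^2$ in absolute value, and the gradients differ by at most $16\|v\|$.

After $32\|y\|^2$ is added, the data satisfy (8) with $\Lambda=200$. Extend them and subtract $32\|y\|^2$. The resulting function has a gradient with Lipschitz constant $136$. It vanishes with its gradient on $S$, and vanishes at distance at least $3$ from $S$. Its absolute value is therefore at most $612$.

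Finally, convolve with a smooth, nonnegative radial kernel of integral one and support radius less than $\min\{r,1\}$. Near the points of $S$ this changes the function by one common constant, which we subtract. The function $f$ so obtained agrees with every answer given. It satisfies $u^T\nabla^2f\,u\le-1$ throughout $B(x,1)$, and thus $\mu_1(x)\le-1$. Q.E.D.

On the class of functions in Theorem 4, take $\delta=\varepsilon=1$ and fix $\varepsilon_g$ and $p$. The method of Theorem 3(a) then finds a point with $\mu_1(x)>-1$, with probability at least $1-p$, in a number of evaluations proportional to $\log(en)$. Any deterministic method, including SSP V with any deterministic choice of directions, needs more than $e^{n/16}-1$ in the worst case.

## REFERENCES

ARORA, S. and S. KALE (2007). A combinatorial, primal-dual approach to semidefinite programs. *Proc. 39th ACM Symposium on Theory of Computing*, 227-236.

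AZAGRA, D., E. LE GRUYER and C. MUDARRA (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Functional Analysis*, 274, 3003-3032.

BURKE, J. V., A. S. LEWIS and M. L. OVERTON (2005). A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optimization*, 15, 751-779.

CUTKOSKY, A., H. MEHTA and F. ORABONA (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *Proc. International Conference on Machine Learning*.

FACCHINEI, F. and S. LUCIDI (1998). Convergence to second order stationary points in inequality constrained optimization. *Math. Operations Research*, 23, 746-766.

GOLDSTEIN, A. A. (1977). Optimization of Lipschitz continuous functions. *Math. Programming*, 13, 14-22.

GUAN, J. and A. M.-C. SO (2026). Preprint on computing Goldstein approximate second-order stationary points (cited from memory).

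HIRIART-URRUTY, J.-B., J.-J. STRODIOT and V. H. NGUYEN (1984). Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. *Applied Math. and Optimization*, 11, 43-56.

HUANG, D., J. NILES-WEED, J. A. TROPP and R. WARD (2022). Matrix concentration for products. *Foundations of Computational Mathematics*, 22, 1767-1799.

JIN, C., R. GE, P. NETRAPALLI, S. M. KAKADE and M. I. JORDAN (2017). How to escape saddle points efficiently. *Proc. International Conference on Machine Learning*.

JORDAN, M. I., G. KORNOWSKI, T. LIN, O. SHAMIR and M. ZAMPETAKIS (2023). Deterministic nonsmooth nonconvex optimization. *Proc. Conference on Learning Theory*.

McCORMICK, G. P. (1977). A modification of Armijo's step-size rule for negative curvature. *Math. Programming*, 13, 111-115.

McCORMICK, G. P. (1980). Convergence theory for unconstrained minimization. Serial T-431, Institute for Management Science and Engineering, The George Washington University.

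MORÉ, J. J. and D. C. SORENSEN (1979). On the use of directions of negative curvature in a modified Newton method. *Math. Programming*, 16, 1-20.

NESTEROV, Y. and B. T. POLYAK (2006). Cubic regularization of Newton method and its global performance. *Math. Programming*, 108, 177-205.

OJA, E. (1982). A simplified neuron model as a principal component analyzer. *J. Mathematical Biology*, 15, 267-273.

ROYER, C. W. and S. J. WRIGHT (2018). Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM J. Optimization*, 28, 1448-1477.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135-1151.

TSUDA, K., G. RÄTSCH and M. K. WARMUTH (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Machine Learning Research*, 6, 995-1018.

ZENG, H., Y. LIU, W. OUYANG and A. MILZAREK (2026). A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575.

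ZHANG, J., H. LIN, S. JEGELKA, S. SRA and A. JADBABAIE (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. *Proc. International Conference on Machine Learning*.
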